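# Crowdsourcing Regression with Dependent Errors: Identification from Diverse Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that rank and merge regression experts without labels usually assume that most pairs of errors are uncorrelated. We show that diversity of the experts' *biases* can replace this assumption. In our model, each prediction is an unknown continuous function of the Bayes predictor, plus an error. The error vector is light-tailed and independent of the Bayes predictor, but its law is unknown and its coordinates may be dependent in any way. We assume that the Bayes predictor is bounded with a continuous density, that one known combination of experts is unbiased, and that a linear combination of the response functions can single out any set of up to three response values.

We prove that at most countably many such models share the same law of unlabeled predictions. At most one of them has an error range smaller than its signal range in a prescribed direction, and this threshold is sharp. For a dense class of error laws, the model is unique however large the errors are. Uniqueness yields every expert's excess risk and the optimal nonlinear aggregator. For scalar responses in regular finite-dimensional families, we obtain the parametric rate uniformly over a nonparametric class of errors. Finally, two experts suffice for identification when one is unbiased, the other has a strictly convex response, and the errors obey an explicit range bound.

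## 1 INTRODUCTION

Panels of annotators, measuring instruments and trained models are often evaluated and combined on data for which no true responses are available. Their agreement is then the main evidence about their accuracy. However, experts may agree because they are right, or because they make the same mistakes. Shared mistakes are common when models have similar architectures or training data (Kohli, 2026).

Tenzer et al. (2022) studied this problem for regression. Let $g=\mathbb E[Y\mid X]$ be the Bayes predictor and let $f=(f_1,\dots,f_m)$ be the predictions. The optimal linear weights are $C^{-1}\rho$, where $C=\mathrm{Cov}(f)$ is observable and $\rho=\mathrm{Cov}(f,Y)$ is not. Given $g_2=\mathrm{Var}(g)$, their method recovers $\rho$ when only a few pairs of experts have correlated deviations from $g$. They select $g_2$ by an approximate criterion, and ask for other relaxations of the assumption of uncorrelated errors.

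Here we ask whether restrictions on the dependence between the errors can be removed altogether. Second moments cannot achieve this, since a change in $\rho$ can be offset by a change in the error covariance. We therefore use the full law of the predictions, under the model

$$f=\mu(g)+\xi,\qquad \xi\text{ independent of }g. \tag{1}$$

The function $\mu_i$ describes the systematic response of expert $i$, such as shrinkage or saturation. The functions $\mu_i$, the law of $g$ and the joint law of $\xi$ are all unknown.

Our main contribution, Theorem 1, is that all three can be identified. It requires the regularity conditions of Section 2 and a geometric condition on $\mu$, which says that the experts are biased in sufficiently different ways. Under these conditions, two different models can explain the same data only if the errors of each are as wide as the signal of the other, in every direction. No independence or symmetry is imposed on the coordinates of $\xi$.

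The proof reweights the data exponentially. This preserves the form (1), while concentrating the signal on two or three chosen points. We show that the resulting limits are all recorded by one connected hypersurface in the zero set of the signal's Laplace transform. This hypersurface determines the signal law up to translation, and adding independent errors cannot remove it.

Section 4 presents this result, an estimator with the parametric rate for finite-dimensional signal families, and a separate result for two experts. Section 5 gives examples and shows why the main assumptions cannot simply be dropped. Proofs appear in Appendix A.

## 2 PROBLEM SETUP

We allow a square-integrable response $Y\in\mathbb R^r$. If the experts output vectors, such as class probabilities, we stack them into one vector $f\in\mathbb R^m$. An *ensemble* is a model of the form (1) with the following properties.

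**(A1) Errors.** The vector $\xi$ is independent of $g$, has mean zero, and satisfies $\mathbb E e^{t\cdot\xi}<\infty$ for all $t\in\mathbb R^m$.

**(A2) Signal.** The support $\mathcal G$ of $g$ is compact, and $g$ has a continuous density with respect to Hausdorff measure of some dimension on $\mathcal G$. The map $\mu:\mathcal G\to\mathbb R^m$ is continuous, and $A\mu(y)=y$ for a fixed known matrix $A$.

**(A3) Diversity.** The set $\mathcal G$ has at least three points. For every $T\subseteq\mathcal G$ with $1\le|T|\le3$, there is a vector $\nu$ such that the maximizers of $\nu\cdot\mu$ on $\mathcal G$ are exactly $T$. We say that $\nu$ *exposes* $T$.

Assumption (A2) covers intervals, finite sets and probability simplices. The support need not be known. The identity $A\mu(y)=y$ holds, for example, if the ensemble mean or one designated expert is conditionally unbiased. Some normalization is necessary, since unlabeled data cannot distinguish $g$ from a reparametrization of it.

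Assumption (A3) says that $\Gamma=\mu(\mathcal G)$ is *3-neighborly*. It holds if $1,\mu_1,\dots,\mu_m$ span all polynomials of degree at most six. For infinite $\mathcal G$ it requires $m\ge6$, by Radon's theorem.

Let $P$ be the law of $\mu(g)$ and $Q$ the law of $\xi$. Unlabeled data are samples from $P*Q$. Since $g=A\mu(g)$, the pair $(P,Q)$ determines the joint law of $(g,f)$, and we identify an ensemble with this pair. In particular, the pair determines the optimal aggregator $\mathbb E[Y\mid f]=\mathbb E[g\mid f]$. For scalar responses it also determines $\rho$, $g_2$ and the excess risks

$$R_i=\mathbb E(f_i-Y)^2-\mathbb E(g-Y)^2=\mathbb Ef_i^2-2\mathbb E[g\mu_i(g)]+\mathbb Eg^2. \tag{2}$$

We write $M_P(\zeta)=\int e^{\zeta\cdot x}dP(x)$ for $\zeta\in\mathbb C^m$, where $\zeta\cdot x=\sum_i\zeta_ix_i$. The *range* of a random variable is the diameter of its support, possibly infinite. A law $Q$ is *$\sigma$-sub-Gaussian* if $M_Q(t)\le e^{\sigma^2|t|^2/2}$ for all real $t$. Tildes denote a second ensemble.

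## 3 PREVIOUS WORK

### 3.1 Unsupervised Ensemble Learning

Dawid and Skene (1979) assumed conditionally independent classifiers. Later work allows dependence of a specified kind, such as latent groups (Jaffe et al., 2016), sparse graphs (Chen et al., 2021), or Ising interactions (Balasubramanian et al., 2026).

For regression, Donmez et al. (2010) assume a known response distribution and a parametric model for the experts. The uniqueness guarantee of Tenzer et al. (2022) allows fewer than $(m-1)/2$ correlated pairs. Vogel and Ménard (2023) analyze how many error covariances must be supplied in order to recover the others.

Our assumptions and those of Tenzer et al. are not nested. We require the additive structure (1) and diverse responses. In return, every pair of errors may be correlated, and $g_2$ is identified exactly.

### 3.2 Measurement Error and Blind Deconvolution

Kotlarski (1967) identifies a latent law from repeated measurements with independent errors. For linear responses, Reiersøl (1950) and Ben-Moshe (2021) treat errors that are mutually independent or jointly normal. Schennach and Hu (2013) allow nonlinear responses with independent errors. Delaigle and Hall (2016) deconvolve unknown symmetric errors.

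The closest result is that of Gassiat et al. (2022), who identify a multivariate signal under an unknown error law that splits into two independent blocks. We need no such splitting, at the price of stronger conditions on the signal and on the error tails.

Several ideas in our proofs have earlier sources. Separating a convolution through the components of its zero set is the zero-sheet idea of Lane and Bates (1987). Complex zeros also provide moment conditions in independent component analysis (Xiao et al., 2026). Polynomial factors can be studied through the faces of a Newton polytope (see Gao, 2001), and degeneration into trinomial curves is familiar from tropical geometry (Mikhalkin, 2004). Neighborly embeddings were studied by Kalai and Wigderson (2008). The elimination step in Theorem 3 adapts the cross-relation of Xu et al. (1995). Our new step is to show that one component of the zero set determines a possibly continuous law on a neighborly set.

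## 4 IDENTIFICATION FROM DIVERSE BIASES

Call a random vector *round* if it is bounded and every nonzero linear functional has a unique maximizer on its support. Any law whose support is a solid ellipsoid is round, whatever its size, skewness or dependence structure. Round laws are weakly dense among all laws.

**Theorem 1.** *Consider ensembles satisfying (A1)–(A3).*

*(a) At most countably many ensembles have a given law of $f$.*

*(b) Suppose that $\xi$ is a finite sum of independent vectors, each round or infinitely divisible. Then no other ensemble has the same law of $f$.*

*(c) If two different ensembles have the same law of $f$, then for every $w\in\mathbb R^m$,*

$$\operatorname{range}(w\cdot\tilde\xi)\ge\operatorname{range}(w\cdot\mu(g)),\qquad \operatorname{range}(w\cdot\xi)\ge\operatorname{range}(w\cdot\tilde\mu(\tilde g)).$$

*Hence, for any fixed $w$, at most one ensemble with a given law of $f$ satisfies*

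$$\operatorname{range}(w\cdot\xi)<\operatorname{range}(w\cdot\mu(g)). \tag{3}$$

*(d) Each signal law $P$ has a threshold $\sigma_P>0$, defined in Eq. (5), with the following property. At most one ensemble with a given law of $f$ has $\sigma$-sub-Gaussian errors for some $\sigma<\sigma_P$.*

Part (b) places no limit on the size of the errors, and the competing ensemble may have any error law allowed by (A1). Condition (3) concerns one combination of experts, such as their mean. The individual errors may be unbounded. Section 5 shows that the strict inequality in (3) is necessary.

### 4.1 The Principal Hypersurface

For real $t$, define the *tilt* $P_t(dx)=e^{t\cdot x}P(dx)/M_P(t)$. Its transform is

$$M_{P_t}(\omega)=M_P(t+\omega)/M_P(t). \tag{4}$$

Let $\mathcal T$ be the set of probability measures supported on exactly two or three points of $\Gamma$. Let $\tau\in\mathcal T$ and let $\zeta$ be a zero of $M_\tau$. A sequence $(t_k,\omega_k)\in\mathbb R^m\times\mathbb C^m$, defined for all large $k$, is an *approach* to $(\tau,\zeta)$ if

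$$P_{t_k}\to\tau\text{ weakly},\qquad \omega_k\to\zeta,\qquad M_P(t_k+\omega_k)=0.$$

**Lemma 1.** *Assume (A2) and (A3).*

*(i) Every $\tau\in\mathcal T$ is a weak limit of tilts. Given such tilts and a zero $\zeta$ of $M_\tau$, there are points $\omega_k$ that complete them to an approach to $(\tau,\zeta)$.*

*(ii) The complex manifold $\{M_P=0,\ \nabla M_P\ne0\}$ has a connected component $V_P$ such that every approach satisfies $t_k+\omega_k\in V_P$ for all large $k$.*

We call $V_P$ the *principal hypersurface*, and set

$$\sigma_P=0.9/\operatorname{dist}(0,V_P). \tag{5}$$

The key fact is that this single component determines the signal.

**Lemma 2.** *Let $P$ and $\tilde P$ satisfy (A2) and (A3). If $M_{\tilde P}$ vanishes on $V_P$, then $\tilde P$ is a translate of $P$.*

To see how this gives identification, suppose $P*Q=\tilde P*\tilde Q$. Then $M_{\tilde P}M_{\tilde Q}$ vanishes on $V_P$. Since $V_P$ is a connected complex manifold, one of the two factors vanishes on all of it. If that factor is $M_{\tilde P}$, Lemma 2 and equality of the means give $P=\tilde P$. Dividing the transforms at real arguments then gives $Q=\tilde Q$. By symmetry, two ensembles with the same law of $f$ satisfy

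$$(P,Q)=(\tilde P,\tilde Q),\quad\text{or else}\quad M_{\tilde Q}\equiv0\text{ on }V_P\ \text{ and }\ M_Q\equiv0\text{ on }V_{\tilde P}. \tag{6}$$

Parts (b)–(d) of Theorem 1 follow by examining the second alternative.

### 4.2 Estimating and Ranking the Experts

Given independent unlabeled predictions $f^{(1)},\dots,f^{(n)}$, define

$$\hat M(\zeta)=\frac1n\sum_{j=1}^n e^{\zeta\cdot f^{(j)}},\qquad \|H\|^2=\int_{\mathbb C^m}|H(\zeta)|^2e^{-|\zeta|^4}\,d\zeta,$$

where $d\zeta$ is Lebesgue measure. We estimate the ensemble by minimizing $\|\hat M-M_PM_Q\|$.

To obtain a rate, we take a scalar response and a finite-dimensional family of signals. The error law remains nonparametric. We use a nondegeneracy condition on the exposing functions.

**(A4)** The support is $\mathcal G=[0,1]$ and $\mu$ is $C^2$. Each pair $\{0,y\}$ with $0<y\le1$ is exposed by some $\nu$ such that $q=\nu\cdot\mu$ has $q'(0)\neq0$. In addition, $q''(y)\ne0$ if $y<1$, and $q'(1)\ne0$ if $y=1$.

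A *regular family* consists of pairs $(\mu_\theta,p_\theta)$, indexed by a compact set $\Theta\subset\mathbb R^D$, where $p_\theta>0$ is the density of $g$ and (A2)–(A4) hold. We require the map $\theta\mapsto(\mu_\theta,p_\theta)\in C([0,1])^{m+1}$ to be $C^1$ near $\Theta$, and to be injective with injective derivative on $\Theta$. Write $M_\theta$ for the corresponding signal transform.

Let $\mathcal Q(\sigma,\ell)$ contain all laws of independent sums $\xi=\xi_0+\xi_1$ in which:

- $\xi_0$ is centered Gaussian with covariance at most $\sigma^2I$;
- $\xi_1$ is any $\sigma$-sub-Gaussian vector with $\operatorname{range}(A\xi_1)\le\ell$.

**Algorithm 1** Sketch of the estimator

1. Compute $\hat M$ and the sample covariance $\hat C$.
2. Minimize $\|\hat M-M_\theta M_Q\|$ over $\Theta\times\mathcal Q(\sigma,\ell)$.
3. Compute $\hat\rho$ and $\hat g_2$ from $(\mu_{\hat\theta},p_{\hat\theta})$.
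4. Rank the experts by Eq. (2), using sample averages for $\mathbb Ef_i^2$.
5. If $\hat C$ is invertible, use the weights $\hat C^{-1}\hat\rho$ on the centered predictions and add the fitted mean of $g$.

**Theorem 2.** *Fix a regular family, any $\sigma<\infty$ and any $\ell\in[0,1)$. There is a constant $K$, depending on these choices, such that for all $n$,*

$$\sup_{\theta\in\Theta,\ Q\in\mathcal Q(\sigma,\ell)}\mathbb E|\hat\theta-\theta|^2\le K/n.$$

*The same bound holds for the estimates of $\rho$, $g_2$ and $R_1,\dots,R_m$.*

When $C$ is invertible, it follows that the fitted linear ensemble has risk within $O_P(1/n)$ of the best linear ensemble. This is the usual dependence on $n$ with labeled data.

### 4.3 Two Experts

Under a stronger bound on the errors, much less diversity is enough. The next result uses neither (A3) nor a density for $g$.

**Theorem 3.** *Consider the models*

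$$f_1=g+\xi_1,\qquad f_2=\mu_2(g)+\xi_2,$$

*where the support of $g$ is a compact interval and $\mu_2$ is continuous and strictly convex on it. Suppose that $(\xi_1,\xi_2)$ is bounded, centered and independent of $g$, and that $\operatorname{range}(\xi_1)<\frac12\operatorname{range}(g)$. Within this class, the law of $(f_1,f_2)$ determines $\mu_2$, the law of $g$ and the joint law of $(\xi_1,\xi_2)$.*

This is also an identification theorem for convex errors-in-variables regression, with no instrument and with arbitrary dependence between the two errors.

## 5 EXAMPLES

We first give conditions under which the experts are diverse. Let $\mathcal S$ be the linear span of $1,\mu_1,\dots,\mu_m$.

**Proposition 1.** *Suppose $|\mathcal G|\ge3$. Assumption (A3) holds in each of the following cases.*

*(i) $\mathcal G$ is finite and the vectors $\mu(y)$, $y\in\mathcal G$, are affinely independent.*

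*(ii) $\mathcal S$ contains all polynomials on $\mathcal G\subset\mathbb R^r$ of degree at most six.*

*(iii) $\mathcal G=[0,1]$, $\mu$ is $C^2$, and $\mathcal S$ contains functions sufficiently close in $C^6$ to $y,y^2,\dots,y^6$. In this case (A4) holds as well.*

For instance, start with one unbiased expert, and draw further response functions independently from a law with full support in $C^6([0,1])$. By (iii), almost surely (A3) and (A4) hold for all large $m$.

The next three examples show the limits of identification. In each of them $g$ is scalar.

**The threshold (3) is sharp.** Take a signal satisfying (A2) and (A3) with $m\ge3$. Choose $c\ne0$ with $Ac=0$ and $w\cdot c=0$, and put

$$\tilde\mu(y)=\mu(y)+(y-\mathbb Eg)c. \tag{7}$$

This is an invertible affine image of $\mu$, so it also satisfies (A2) and (A3). For an independent copy $\tilde g$ of $g$, let $f=\mu(g)+\tilde\mu(\tilde g)-\mathbb E\mu(g)$. Either random term can be read as the signal. Both readings give equality in (3), and their vectors $\rho$ differ by $g_2c$.

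**Diversity cannot be dropped.** Let $\mu(y)=y\mathbf 1$, let $g$ be uniform on $[0,1]$, and let $\xi=U\mathbf 1$ with $U$ uniform on $[-\epsilon,\epsilon]$. The same predictions arise from $\tilde g=g+U$ with no errors. Thus $g_2$ is not identified, however small $\epsilon$ is.

**Independence from $g$ cannot be weakened to $\mathbb E[\xi\mid g]=0$.** Start with standard Gaussian errors. Add $(y-\mathbb Eg)\psi(x)$ to the conditional density of $f$ given $g=y$. Here $\psi$ is uniformly small and compactly supported, with $\int\psi=0$ and $\int x\psi(x)dx=c$, where $c\neq0$ and $Ac=0$. The result is still a conditional density, and the law of $f$ is unchanged. The conditional mean, however, becomes (7).

## 6 SUMMARY AND DISCUSSION

In the additive model (A1)–(A3), different biases can do the work usually assigned to independent errors. Under the conditions of Theorem 1(b), (c) or (d), unlabeled predictions determine their entire joint law with the Bayes predictor.

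Several questions remain. The constant in Theorem 2 comes from a compactness argument, and may be large when the responses are nearly linear. We do not claim that Algorithm 1 runs in polynomial time, and we give no rate for fully nonparametric responses. We also do not know the weakest possible diversity condition, or whether the factor $1/2$ in Theorem 3 is optimal.

## A Proofs

We use the following standard facts.

**(F1)** Weak convergence of laws on a compact set implies locally uniform convergence of their transforms. If entire functions $H_k$ converge locally uniformly to $H\not\equiv0$, every zero of $H$ is a limit of zeros of $H_k$. This is Hurwitz's theorem, applied on a complex line.

**(F2)** Let $P$ have compact support $\Gamma$, and let $E$ be the span of $\Gamma-\Gamma$. The mean of $P_t$ depends only on the projection of $t$ onto $E$. It defines a homeomorphism from $E$ onto the relative interior of $\operatorname{conv}\Gamma$ (Brown, 1986, Theorem 3.6).

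**(F3)** Let $P$ have compact support. If $|t_k|\to\infty$ and $t_k/|t_k|\to\nu$, every weak limit of $P_{t_k}$ is carried by the maximizers of $\nu\cdot x$ on that support. Indeed, the complement of any neighborhood of the maximizers has exponentially small mass.

**(F4)** For nonzero compactly supported signed measures, $\operatorname{conv}\operatorname{supp}(\alpha*\beta)=\operatorname{conv}\operatorname{supp}\alpha+\operatorname{conv}\operatorname{supp}\beta$. This is the Titchmarsh–Lions theorem (Hörmander, 1990, Theorem 4.3.3).

We begin with the geometry of $\Gamma$.

**Lemma 3.** *Assume (A2) and (A3).*

*(i) Any set of at most four points of $\Gamma$ is affinely independent.*

*(ii) A nonzero vector can be written as $x-x'$, with $x,x'\in\Gamma$, in at most one way.*

*(iii) Each $\tau\in\mathcal T$ is the only probability measure on $\Gamma$ with its mean.*

*Proof.* An affine dependence among at most four points gives two disjoint sets whose convex hulls meet. One of them has at most two points. A vector exposing that set is maximal on its hull and strictly smaller on the other hull, a contradiction. This proves (i). Two different representations in (ii) would give such a dependence. For (iii), a vector exposing the support of $\tau$ shows that any measure with the same mean is carried by that support. Affine independence then fixes the weights. □

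*Proof of Lemma 1.* For $\tau\in\mathcal T$ and $\delta>0$, let $U_\delta$ be the set of real $t$ such that the means of $P_t$ and $\tau$ are at distance less than $\delta$. By (F2), $U_\delta$ is homeomorphic to the product of a nonempty convex set and a linear space. Hence it is nonempty and connected. By Lemma 3(iii) and weak compactness, $P_t$ tends to $\tau$ uniformly over $t\in U_\delta$ as $\delta\to0$. Together with (F1) and Eq. (4), this proves (i).

For (ii), let $\mathcal E=\{(\tau,\zeta):\tau\in\mathcal T,\ M_\tau(\zeta)=0\}$, with the weak topology on $\mathcal T$. We assign a component to each point of $\mathcal E$, show that this assignment is locally constant, and then show that $\mathcal E$ is connected.

Fix $(\tau,\zeta)\in\mathcal E$. The gradient of $M_\tau$ at $\zeta$ is nonzero, since otherwise the atoms of $\tau$ would be affinely dependent. After permuting coordinates, we can choose an open polydisc $\Omega=\Omega_1\times\Omega_2\subset\mathbb C\times\mathbb C^{m-1}$ around $\zeta$ with the following property. For each $z\in\overline{\Omega}_2$, the function $M_\tau(\cdot,z)$ has exactly one zero in $\Omega_1$, counted with multiplicity, and none on its boundary.

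For small $\delta$, Rouché's theorem gives the same property for $M_{P_t}$, for every $t\in U_\delta$. The unique zero is simple and depends continuously on $(t,z)$. Therefore

$$Z(\tau,\zeta)=\{t+\omega:\ t\in U_\delta,\ \omega\in\Omega,\ M_P(t+\omega)=0\}$$

is a connected subset of $\{M_P=0,\nabla M_P\neq0\}$. Let $V(\tau,\zeta)$ be the component containing it.

Every approach to $(\tau,\zeta)$ eventually has $t_k+\omega_k\in Z(\tau,\zeta)$. So does every approach to a pair $(\tau_1,\zeta_1)\in\mathcal E$ for which $\zeta_1\in\Omega$ and the means of $\tau_1$ and $\tau$ are at distance less than $\delta$. Such approaches exist by (i). Hence $V(\tau_1,\zeta_1)=V(\tau,\zeta)$, and the assignment is locally constant.

Now fix a triangle $\{x_0,x_1,x_2\}\subseteq\Gamma$. For positive weights $\tau_0,\tau_1,\tau_2$, put

$$z_j=\zeta\cdot(x_j-x_0)+\log(\tau_j/\tau_0)-i\pi,\qquad j=1,2.$$

The map $\zeta\mapsto(z_1,z_2)$ is affine and onto, and $M_\tau(\zeta)=0$ is equivalent to $e^{z_1}+e^{z_2}=1$. This curve consists of all branches of $(\log u,\log(1-u))$ for $u\in\mathbb C\setminus\{0,1\}$. It is connected, because loops around $0$ and $1$ shift the two logarithms separately. Changing the weights translates the zero set continuously. Thus the part of $\mathcal E$ over a fixed triangle is connected.

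By (F1), its closure in $\mathcal E$ contains the parts over the three edges, since we may let one weight tend to zero. Every edge lies in a triangle, and any two triangles are joined by a chain of triangles sharing edges. Hence $\mathcal E$ is connected, and $V(\tau,\zeta)$ is constant. □

To prove Lemma 2, we first treat a signal with three atoms.

**Lemma 4.** *Let $\tau$ be a probability measure supported on three non-collinear points. Let $\tilde\tau$ be a probability measure on a compact 3-neighborly set $\tilde\Gamma$. If $M_{\tilde\tau}$ vanishes wherever $M_\tau$ does, then $\tilde\tau$ is a translate of $\tau$.*

*Proof.* Let $\tau$ have atoms $x_0,x_1,x_2$ with weights $\tau_0,\tau_1,\tau_2$. Write a point of $\mathbb R^m$ as

$$x=\alpha(x_1-x_0)+\beta(x_2-x_0)+x^\perp,$$

where $x^\perp$ is orthogonal to both differences. Let $(\zeta_1,\zeta_2,\zeta^\perp)$ be the dual coordinates. For each $u\in(0,1)$, the transform $M_\tau$ vanishes at

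$$\zeta_1=\log(u\tau_0/\tau_1)+i\pi,\qquad\zeta_2=\log((1-u)\tau_0/\tau_2)+i\pi,$$

for every $\zeta^\perp$. By uniqueness of Fourier transforms, the conditional expectation of $e^{\alpha\zeta_1+\beta\zeta_2}$ given $x^\perp$ is zero, $\tilde\tau$-almost surely. This holds simultaneously for all rational $u$, and hence for all $u\in(0,1)$ by continuity.

By Lemma 3(i), each plane contains at most three points of $\tilde\Gamma$. Thus almost every conditional law has at most three atoms $(\alpha_j,\beta_j)$, with weights $q_j>0$, and

$$\sum_jc_ju^{\alpha_j}(1-u)^{\beta_j}=0,\qquad c_j=q_je^{i\pi(\alpha_j+\beta_j)}\Big(\frac{\tau_0}{\tau_1}\Big)^{\alpha_j}\Big(\frac{\tau_0}{\tau_2}\Big)^{\beta_j}\ne0.$$

Letting $u\to0$ shows that at least two atoms share the smallest $\alpha$. Letting $u\to1$ shows that at least two share the smallest $\beta$. The atoms are therefore $(\alpha,\beta)$, $(\alpha+a,\beta)$ and $(\alpha,\beta+b)$, with $a,b>0$. The identity becomes

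$$c_0+c_1u^a+c_2(1-u)^b=0.$$

Differentiating gives $ac_1u^{a-1}=bc_2(1-u)^{b-1}$, which forces $a=b=1$. Then $c_1=c_2=-c_0$, which says that $q_j/q_0=\tau_j/\tau_0$.

Almost every conditional law is thus a translate of $\tau$. By Lemma 3(ii), $\tilde\Gamma$ contains at most one translate of the triangle, so $\tilde\tau$ equals that translate of $\tau$. □

*Proof of Lemma 2.* We first identify the support. Let $\tau\in\mathcal T$ have three atoms, and choose $P_{t_k}\to\tau$. For any zero $\zeta$ of $M_\tau$, Lemma 1 gives $\omega_k\to\zeta$ with $t_k+\omega_k\in V_P$. By hypothesis, $M_{\tilde P_{t_k}}(\omega_k)=0$. Hence the transform of every weak limit of $\tilde P_{t_k}$ vanishes at $\zeta$.

By Lemma 4, every such limit is a translate of $\tau$. By Lemma 3(ii), the translation vector is determined by any one edge of the triangle. Following chains of triangles shows that it is a single vector $c$. Consequently,

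$$\Gamma+c\subseteq\tilde\Gamma,\qquad \tilde P_{t_k}\to\tau*\delta_c. \tag{8}$$

By (8), the sequence $(t_k,\omega_k)$ is also an approach for $\tilde P$. Thus $t_k+\omega_k\in V_P\cap V_{\tilde P}$ for large $k$. Near such a point, the zero set of $M_{\tilde P}$ is the manifold $V_{\tilde P}$, and it contains the manifold $V_P$ of the same dimension. So $M_P$ vanishes on a nonempty open subset of $V_{\tilde P}$, and therefore on all of it.

We may now exchange the two laws to get $\tilde\Gamma+\tilde c\subseteq\Gamma$ for some $\tilde c$. Since $\Gamma$ is compact, $\Gamma+c+\tilde c\subseteq\Gamma$ forces $\tilde c=-c$. Hence $\tilde\Gamma=\Gamma+c$.

It remains to compare the masses. Translate $\tilde P$ by $-c$, and identify $\Gamma$ with $\mathcal G$ through the homeomorphism $A$. The two laws then have continuous densities $p,\tilde p$ with respect to Hausdorff measures on $\mathcal G$. The set $O=\{p>0,\tilde p>0\}$ is open and dense in $\mathcal G$. A small neighborhood of a point of $O$ has finite positive measure in both Hausdorff dimensions, so the dimensions agree.

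Choose $\tau$ with three atoms in $O$, and small disjoint neighborhoods $N_0,N_1,N_2\subset O$ of these atoms. By (8),

$$\frac{\tilde P_{t_k}(N_j)}{P_{t_k}(N_j)}=\frac{M_P(t_k)}{M_{\tilde P}(t_k)}\cdot\frac{\int_{N_j}(\tilde p/p)\,dP_{t_k}}{P_{t_k}(N_j)}\longrightarrow1.$$

The first factor does not depend on $j$. Shrinking the neighborhoods shows that $\tilde p/p$ takes the same value at the three atoms. It is therefore constant on $O$. Continuity and normalization give $\tilde p=p$. □

The next lemma describes the errors that can occur in the second alternative of (6).

**Lemma 5.** *Let $P$ satisfy (A2) and (A3), and let $\xi\sim Q$ have an everywhere finite transform that vanishes on $V_P$. Then:*

*(i) $\operatorname{range}(w\cdot\xi)\ge\operatorname{range}(w\cdot\mu(g))$ for every $w$;*

*(ii) $Q$ is neither round nor infinitely divisible;*

*(iii) $Q$ is not $\sigma$-sub-Gaussian for any $\sigma<\sigma_P$.*

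*Proof.* For (i), we may assume $L=\operatorname{range}(w\cdot\mu(g))>0$. Let $\tau$ be uniform on a minimizer and a maximizer of $w\cdot x$ over $\Gamma$, and choose $P_{t_k}\to\tau$. Hurwitz's theorem on the line $\mathbb Cw$ gives $z_k\to i\pi/L$ with $M_P(t_k+z_kw)=0$. These points eventually lie in $V_P$, so

$$\mathbb E\Big[e^{(t_k+\operatorname{Re}(z_k)w)\cdot\xi}\,e^{i\operatorname{Im}(z_k)\,w\cdot\xi}\Big]=0.$$

If $\operatorname{range}(w\cdot\xi)<L$, then for large $k$ all phases lie in an arc of length less than $\pi$. An average of these phases with positive weights cannot vanish.

For (ii), take an approach to $(\tau,\zeta)$ where $\tau$ has two atoms. Then $|t_k|\to\infty$, since a bounded subsequence would give a limit with full support $\Gamma$. If $Q$ is round, (F3) gives a subsequence along which $Q_{t_k}$ tends to a point mass $\delta_x$. Then $0=M_{Q_{t_k}}(\omega_k)\to e^{\zeta\cdot x}$, a contradiction. If $Q$ is infinitely divisible, its transform is an exponential by the Lévy–Khintchine formula, and has no zeros (Sato, 1999, Theorem 25.17).

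For (iii), let $Q$ be $\sigma$-sub-Gaussian. It is centered, and $|e^z-1-z|\le2(\cosh|z|-1)$ for all $z\in\mathbb C$. Moreover, $|\zeta\cdot\xi|^2$ is a fixed convex combination of two variables $|\zeta|^2(u\cdot\xi)^2$, with real unit vectors $u$. Since $s\mapsto\cosh\sqrt s$ is convex,

$$|M_Q(\zeta)-1|\le2\big(e^{\sigma^2|\zeta|^2/2}-1\big).$$

The right side is less than one when $\sigma|\zeta|\le0.9$. If $\sigma<\sigma_P$, this includes a point of $V_P$. □

*Proof of Theorem 1.* For (a), the zero set of the transform of $f$ has at most countably many irreducible components, each with a connected dense regular part (Chirka, 1989, Section 5). For any compatible ensemble, the connected hypersurface $V_P$ lies in one component and contains an open subset of its regular part. Hence $M_P$ vanishes on that whole component. If $V_{\tilde P}$ lies in the same component, Lemma 2 and equality of the means give $P=\tilde P$, and then $Q=\tilde Q$. Each component thus accounts for at most one ensemble.

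For (b), a different ensemble would force $M_Q\equiv0$ on $V_{\tilde P}$, by (6). Since $V_{\tilde P}$ is connected, the transform of one independent summand would vanish on all of it. This contradicts Lemma 5(ii).

The inequalities in (c) follow from (6) and Lemma 5(i). If both ensembles also satisfied (3), then

$$\operatorname{range}(w\cdot\xi)<\operatorname{range}(w\cdot\mu(g))\le\operatorname{range}(w\cdot\tilde\xi)<\operatorname{range}(w\cdot\tilde\mu(\tilde g))\le\operatorname{range}(w\cdot\xi),$$

which is impossible.

For (d), label two such ensembles so that $\sigma_{\tilde P}\le\sigma_P$. By Lemma 5(iii), $M_{\tilde Q}$ does not vanish identically on $V_P$. By (6), the ensembles coincide. □

*Proof of Theorem 2.* The class $\mathcal Q=\mathcal Q(\sigma,\ell)$ is weakly compact. On this class, weak convergence implies locally uniform convergence of transforms, by the uniform sub-Gaussian bound. Dominated convergence then shows that the objective in Algorithm 1 is continuous, so a measurable minimizer exists.

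A Gaussian transform has no zeros, and $\ell<1=\operatorname{range}(A\mu_\theta(g))$. By Lemma 5(i), no $M_Q$ with $Q\in\mathcal Q$ vanishes identically on the principal hypersurface of any member of the family.

We claim that for some $K_0$ and all parameter values,

$$|\theta-\tilde\theta|\le K_0\|M_\theta M_Q-M_{\tilde\theta}M_{\tilde Q}\|. \tag{9}$$

**Step (i): Linearization.** If (9) fails, there are sequences with $\delta_k=|\theta_k-\tilde\theta_k|>0$ such that

$$\delta_k^{-1}\big(M_{\theta_k}M_{Q_k}-M_{\tilde\theta_k}M_{\tilde Q_k}\big)\to0 \tag{10}$$

in norm. By the mean value property, the convergence is also locally uniform. Pass to a subsequence along which all four parameters and $(\theta_k-\tilde\theta_k)/\delta_k$ converge. The two limiting ensembles have the same law of $f$, so they coincide by (6). Denote their common parameters by $\theta,\mu,p,P,Q$.

Let $(v,b)\neq0$ be the derivative of $(\mu_\theta,p_\theta)$ in the limiting direction. Then $Av=0$, $\int b=0$, and locally uniformly

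$$\delta_k^{-1}(M_{\theta_k}-M_{\tilde\theta_k})\to N,\qquad N(\zeta)=\int_0^1\Big(\frac{b(y)}{p(y)}+\zeta\cdot v(y)\Big)e^{\zeta\cdot\mu(y)}p(y)\,dy.$$

Taking gradients at zero in (10) gives $\nabla N(0)=0$, because the errors are centered.

For $\zeta\in V_P$, choose zeros $\zeta_k\to\zeta$ of $M_{\tilde\theta_k}$ by (F1). Evaluating (10) at $\zeta_k$ gives $N(\zeta)M_Q(\zeta)=0$. Since $M_Q\not\equiv0$ on the connected manifold $V_P$, we obtain $N\equiv0$ on $V_P$.

**Step (ii): Tilting in a prescribed direction.** Let $\nu$ expose a pair $\{y_1,y_2\}$. Put $x_j=\mu(y_j)$ and $d=x_2-x_1$. The mean of $d\cdot x$ under $P_{k\nu+\lambda d}$ is continuous and strictly increasing in $\lambda$.

For any $\epsilon>0$, every maximizer of $(\nu+\epsilon d)\cdot x$ on $\Gamma$ has $d\cdot x\ge d\cdot x_2$. Every maximizer of $(\nu-\epsilon d)\cdot x$ has $d\cdot x\le d\cdot x_1$. By (F3), for large $k$ there is therefore $\lambda_k=o(k)$ at which the mean equals $d\cdot(x_1+x_2)/2$. With $t_k=k\nu+\lambda_kd$, (F3) shows that $P_{t_k}$ tends to the uniform law on $\{x_1,x_2\}$.

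Choose $\zeta$ with $\zeta\cdot d=i\pi$, and complete $t_k$ to an approach. Then

$$0=\frac{N(t_k+\omega_k)}{kM_P(t_k)}\longrightarrow\tfrac12e^{\zeta\cdot x_1}\,\nu\cdot\big(v(y_1)-v(y_2)\big).$$

Hence

$$\nu\cdot\big(v(y_1)-v(y_2)\big)=0\quad\text{whenever $\nu$ exposes }\{y_1,y_2\}. \tag{11}$$

**Step (iii): The derivative vanishes.** Let $\nu$ expose $\{0,y\}$ as in (A4). Let $\eta$ be orthogonal to $\mu(y)-\mu(0)$, and also to $\mu'(y)$ if $y<1$. Then $\nu+\epsilon\eta$ exposes the same pair for small $\epsilon$. This follows from the derivative conditions near the two points, and from compactness elsewhere. By (11), $\eta$ is orthogonal to $v(y)-v(0)$.

For $y=1$, this says that $v(1)-v(0)$ is a multiple of $\mu(1)-\mu(0)$. Applying $A$ shows that the multiple is zero. For $0<y<1$, it says that

$$v(y)-v(0)=\alpha\big(\mu(y)-\mu(0)\big)+\beta\mu'(y)$$

for some scalars $\alpha,\beta$. Take the inner product with a vector exposing $\{y,1\}$. The left side vanishes by (11) and $v(0)=v(1)$. The term with $\mu'(y)$ vanishes because $y$ is an interior maximum. Hence $\alpha=0$, and applying $A$ gives $\beta=0$. So $v$ is constant.

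On $V_P$ we now have $\int b(y)e^{\zeta\cdot\mu(y)}dy=0$. Repeating the limit in Step (ii), without dividing by $k$, shows that $b/p$ takes the same value at any two points. Since $\int b=0$, we get $b=0$. Finally, $v=\nabla N(0)=0$. This contradicts $(v,b)\ne0$ and proves (9).

**Step (iv): Sampling error.** Let $B$ bound $|\mu_\theta|$ over the family. Then

$$\mathbb E\|\hat M-M_\theta M_Q\|^2\le\frac1n\int_{\mathbb C^m}e^{2B|\zeta|+4\sigma^2|\zeta|^2-|\zeta|^4}d\zeta,$$

and the integral is finite. By (9) and the definition of the estimator, $|\hat\theta-\theta|\le2K_0\|\hat M-M_\theta M_Q\|$. This proves the first bound. The quantities $\rho$, $g_2$, $\mathbb E[g\mu_i(g)]$ and $\mathbb Eg^2$ are Lipschitz in $\theta$, and the fourth moments of $f$ are uniformly bounded. The remaining bounds follow after increasing $K$. □

*Proof of Theorem 3.* Suppose $P*Q=\tilde P*\tilde Q$. Let $L,\tilde L$ be the horizontal ranges of the signals, and $\ell,\tilde\ell$ those of the errors. The horizontal range of the data is $W=L+\ell=\tilde L+\tilde\ell$. Hence $\ell,\tilde\ell<W/3$ and $L,\tilde L>2W/3$.

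**Step (i): Aligning the curves.** Apply a map $(x,y)\mapsto(x,ax-y)$ that makes the endpoints of the first curve level. Both curves are now strictly concave. Call the second coordinate the height.

The lowest points of $\operatorname{supp}(P*Q)$ form two translates, a distance $L$ apart, of a set of diameter at most $\ell$. If the second curve had only one lowest point, these points would have diameter at most $\tilde\ell<L$. So its endpoints are also level. Starting from the leftmost lowest point, the first lowest point at distance more than $W/3$ is at distance $L$, and likewise at distance $\tilde L$. Thus $L=\tilde L$ and $\ell=\tilde\ell$.

Translate each signal and its error in opposite directions, and then translate both errors together. We may then assume that the curves are graphs of strictly concave functions $v,\tilde v$ on $[0,L]$ that vanish at both ends. Both error laws live in $[0,\ell]\times[0,\infty)$ and have minimum height zero. If $\ell=0$, replace it by a positive number below $L/2$. It suffices to prove $P=\tilde P$ in this position, since centering fixes the original translations.

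**Step (ii): Eliminating the errors.** Choose $c\in(0,L-\ell)$ with $v(c)=v(c+\ell)$, and put

$$J=[c,c+\ell],\qquad h=\min_{x\in J}\min\{v(x),\tilde v(x)\}>0.$$

Let $P_0$ and $P_1$ be the parts of $P$ at heights below $h$, to the left and right of $J$. Define $\tilde P_0,\tilde P_1$ in the same way. Write $\equiv$ for equality of measures at heights below $h$. This relation is preserved under convolution with measures at nonnegative heights.

We have $P*Q\equiv P_0*Q+P_1*Q$. The first term is carried by $x<c+\ell$ and the second by $x>c+\ell$. The same holds for the other model, so $P_j*Q\equiv\tilde P_j*\tilde Q$ for $j=0,1$. Therefore

$$P_0*\tilde P_1*Q\equiv\tilde P_0*\tilde P_1*\tilde Q\equiv\tilde P_0*P_1*Q.$$

By (F4), minimum heights of supports add under convolution. Since $Q$ has minimum height zero,

$$P_0*\tilde P_1\equiv\tilde P_0*P_1. \tag{12}$$

**Step (iii): Recovering the two ends.** Parametrize the left arcs by $x=s$ and the right arcs by $x=L-t$. Along each arc, height increases strictly with the parameter. Below height $h$, the supports of the two sides of (12) consist of the points

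$$\big(L+s-t,\ v(s)+\tilde v(L-t)\big)\qquad\text{and}\qquad\big(L+s-t,\ \tilde v(s)+v(L-t)\big).$$

For $s\ge0$, the first support meets the line $x=L+s$ below height $h$ exactly when $s$ belongs to the left arc of $P$. Its lowest point on that line has height $v(s)$. The second support gives $\tilde v(s)$ in the same way. Hence the left arcs coincide. The lines $x=L-t$ show that the right arcs coincide.

The two parametrizations are now the same map. It is injective, because height increases strictly with $t$ when $s-t$ is fixed. Thus (12) gives

$$P_0\otimes\tilde P_1=\tilde P_0\otimes P_1\quad\text{on }\{(s,t):v(s)+v(L-t)<h\}.$$

Apply this to rectangles with a corner at the origin and one very short side. Every initial arc has positive mass, so $P_0=\lambda\tilde P_0$ and $P_1=\lambda\tilde P_1$ for a single constant $\lambda>0$.

**Step (iv): Recovering the middle.** We have shown that $\{v\ge h\}=\{\tilde v\ge h\}$. If $h<v(c)$, then $J$ lies in the interior of this interval. Strict concavity then gives $v,\tilde v>h$ on $J$, contrary to the definition of $h$. So $h=v(c)$, and the interval equals $J$.

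The signed measure $P-\lambda\tilde P$ is therefore carried by the strip over $J$, and

$$(P-\lambda\tilde P)*Q=\tilde P*(\tilde Q-\lambda Q).$$

The support of the left side has horizontal width at most $2\ell<L$. By (F4), the right side has width at least $L$ unless $\tilde Q=\lambda Q$. Hence $\tilde Q=\lambda Q$, which gives $\lambda=1$. A final application of (F4) gives $P=\tilde P$. □

*Proof of Proposition 1.* In case (i), an affine function can take any prescribed values at the points $\mu(y)$. In case (ii), the polynomial $-\prod_{z\in T}|y-z|^2$ belongs to $\mathcal S$ and is maximal exactly on $T$.

For (iii), let $\phi_1,\dots,\phi_6\in\mathcal S$ be the approximating functions. If they are close enough to the monomials, then for each $k\le6$, every nonzero combination of $1,\phi_1,\dots,\phi_k$ has at most $k$ zeros, counted with multiplicity. Otherwise, a sequence of counterexamples with unit coefficient vectors would have a subsequence converging in $C^6$ to a nonzero polynomial of some degree $j\le k$. Their $j$-th derivatives would eventually have no zeros, contradicting Rolle's theorem.

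Take $k=2|T|$, and choose a nonzero combination that vanishes with its derivative at every point of $T$. These zeros are exactly double and there are no others. The combination therefore has constant sign, and it or its negative is maximal exactly on $T$. This proves (A3).

For (A4), take $k=3$ and prescribe a zero at $0$ and a double zero at $y<1$. For $y=1$, take $k=2$ and prescribe zeros at $0$ and $1$. The same count shows that the multiplicities are exact and the sign is constant. □
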